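# Growth rates in bandit problems with arbitrary and i.i.d. side observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the growth of the minimax inferior sampling time in finite-armed bandit problems with side observations. One best arm is designated for each parameter and side observation, and the reward distributions lie in a class that is totally bounded in total variation. The family is otherwise unrestricted: it need not have a reward gap, and its mean rewards need not be learnable. For side observations that may depend on the past, and reward distributions with bounded $\chi^2$ divergences, the growth is bounded, logarithmic, between $\sqrt t$ and $\sqrt{t\log t}$, or linear. For i.i.d. side observations with unknown distribution, it is $O(\log^3t)$, between $\sqrt t$ and $\sqrt{t\log t}$, or linear. The main step is a self-improvement theorem. In either model, a rule with fewer than $n/20$ expected inferior pulls at a single horizon $n^2$ can be converted into a logarithmic or polylogarithmic one. For Gaussian families with a uniform gap we give combinatorial criteria for the rates, assuming finite pseudo-dimension in the i.i.d. case.

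*Keywords:* Bandit; Side information; Inferior sampling time; Minimax; Classification; Uniformly good rule

## 1. Introduction

In the classical bandit problem, a player repeatedly chooses among $K$ arms with unknown reward distributions. The cost of this ignorance is measured by the inferior sampling time $T_{\inf}(t)$, the number of rounds up to time $t$ in which the best arm is not pulled. Lai and Robbins [11] showed that for the best uniformly good rules it grows like $\log t$.

### 1.1. Side observations and growth rates

Suppose the player sees a side observation $X_\tau$ before each pull. Wang, Kulkarni and Poor [19] divided such problems into those with bounded and those with logarithmic inferior sampling time. In [18] they showed that the same division holds when i.i.d. side observations are replaced by evenly distributed ones. These results concern finitely many side values, and the matching logarithmic bounds concern finitely many parameters.

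We ask what the full list of possibilities is when these restrictions are removed. An infinite family can be built to be hard at any chosen collection of scales, so one might expect rates such as $\log\log t$, $t^{1/3}$ or $t^{2/3}$. Under our regularity conditions, none of these occurs in the worst case over arbitrary side observations. The exponents $1/3$ and $2/3$ do not occur for i.i.d. side observations either. Only the exponents $0$, $1/2$ and $1$ are possible.

### 1.2. Earlier work

Without side observations, the boundary between bounded and logarithmic regret is studied in [1,10,12]. With side observations, Foster and Rakhlin [7] showed that a reward gap does not ensure logarithmic regret for rich families.

The closest work on bandits is by Foster, Rakhlin, Simchi-Levi and Xu [8]. They assume a uniform gap and a reward class of bounded statistical capacity. They obtain polylogarithmic regret from a finite star number for i.i.d. side observations, and from a finite eluder dimension [16] for adversarial ones. Their converses use weaker versions of these quantities, or the worst reward class with a given set of optimal policies. They do not determine the rate of each given family.

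The closest classification is that of Raman, Subedi, Raman and Tewari [15] for apple tasting [9], in which one action reveals a binary label without noise. The rates there are $1$, $\sqrt t$ and $t$. Finite partial monitoring games, without side observations, are classified in [2].

Our proofs convert a weak rule into a strong one, in the spirit of boosting [17]. Unlike a booster, the player is never told which pulls were inferior. Borrowed techniques are credited where they appear.

### 1.3. Examples

Let the parameter $\theta$ and the side observation $x$ be positive integers. Take two Gaussian arms whose vector of means is $u=(0.5,0.3)$ if $x<\theta$, is $w$ if $x=\theta$, and is $v$ if $x>\theta$. The following rates come from Section 5.

**Example 1.** Let $w=(0.4,0.7)$ and $v=u$. The rate under arbitrary side observations is $\log t$, although the star number and eluder dimension are infinite. Arm 1 itself signals when it is inferior.

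**Example 2.** Let $w=(0.5,0.7)$ and $v=u$. The signal is gone, and the rate is $\sqrt t$ in both models.

**Example 3.** Let $w=(0.5,0.7)$ and $v=(0.5,0.1)$. The exponent is $1/2$ under arbitrary side observations, but the rate is polylogarithmic under i.i.d. ones.

**Example 4.** Let $w=v=(0.5,0.7)$. The rate is linear under arbitrary side observations and polylogarithmic under i.i.d. ones.

Section 2 sets up the problem. Sections 3 and 4 treat the two models, and Section 5 treats Gaussian families. Section 6 draws a consequence for uniformly good rules, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Formulations

### 2.1. Families

Let $\mathbf X$ and $\Theta$ be arbitrary sets, and let $2\le K<\infty$. Under $\theta\in\Theta$, pulling arm $a$ after observing $x$ gives a reward with distribution $F_\theta(\cdot|x,a)$, conditionally on the past. These distributions belong to a class $\mathcal P$. The player knows the family but not $\theta$.

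Let $M_\theta(x)$ be the best arm. Ties are broken by a fixed convention, and every other arm counts as inferior. For a possibly randomized rule $\{\phi_\tau\}$,
$$T_{\inf}(t)=\sum_{\tau=1}^t1\{\phi_\tau\ne M_\theta(X_\tau)\}.$$

We use two regularity conditions.

**R1:** $\mathcal P$ is totally bounded in total variation.

**R2:** There is $B\ge2$ such that $P\ll Q$ and $\int(dP/dQ)^2\,dQ\le B$ for all $P,Q\in\mathcal P$.

R1 holds whenever the rewards take finitely many values. Both conditions hold for unit-variance Gaussian rewards with bounded means, and for Bernoulli rewards with means bounded away from 0 and 1.

**Remark.** Sections 3, 4 and 6 never use that $M_\theta(x)$ maximizes the mean, so they apply to arbitrary feedback. If the means are bounded and have a uniform gap, then $\mathsf E\,T_{\inf}(t)$ is within constant factors of the regret.

### 2.2. Side observation processes

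An *arbitrary* process may choose $X_\tau$ using $\theta$, all earlier side observations, arms and rewards, and private randomization. This is wider than the model of [18], which excludes dependence on past rewards. An *i.i.d.* process has a marginal $G$ that is unknown to the player. To avoid measurability questions, each process takes countably many values. This countable set is unknown and may vary with the process.

Define
$$R(t)=\inf_\phi\ \sup_{\theta,\ \text{arbitrary processes}}\mathsf E_\theta T_{\inf}(t),\qquad R_{\rm iid}(t)=\inf_\phi\ \sup_{\theta,\,G}\mathsf E_\theta T_{\inf}(t).$$
Both are nondecreasing, and $R_{\rm iid}\le R$. We call a function *square-root* if it eventually lies between $c\sqrt t$ and $C\sqrt{t\log t}$, and *linear* if it is at least $t/2$ for all $t$. Unspecified constants are positive and may depend on the family, but not on $t$, $\theta$ or the process.

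Let $\mathcal H_a$ be the class of functions $x\mapsto1\{M_\theta(x)=a\}$, $\theta\in\Theta$. Its Littlestone dimension [14] is the largest depth of a complete binary tree, with nodes in $\mathbf X$, all of whose paths are realized by members of $\mathcal H_a$.

## 3. Case 1: arbitrary side observations

### 3.1. The four rates

**Theorem 3.1.** *Assume R1.*

1. *If $R(m)<m/2$ for some $m$, then $R(t)=O(\sqrt{t\log t})$.*
2. *If $R(n^2)<n/20$ for some $n$, then $R(t)=O(\log t)$.*
3. *If R2 also holds and $\liminf R(t)/\log t<1/(8\log B)$, then $R$ is bounded.*

*Hence, under R1 and R2, $R$ is bounded, of exact order $\log t$, square-root, or linear.*

### 3.2. Scheme achieving the logarithmic rate

As in [18], we let the side observation index sub-bandit machines. Here $\mathbf X$ may be infinite, so the scheme has to discover a suitable finite index. A parameter is called *plausible* if it has passed certain tests on the data so far. The tests are specified in Appendix B.

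**Algorithm 1** (horizon $t$). Let $N$ be a constant, $\ell=O(\log t)$, and $L=K^{N+1}\ell$. In epoch $k=1,\dots,N$:

1. Assign each $x$ to the *cell* $(M_{\theta_1}(x),\dots,M_{\theta_{k-1}}(x))$.
2. On the first $L$ visits to a cell in this epoch, pull uniformly random arms. These are *probe* rounds.
3. Then choose a plausible parameter $\gamma$ and an arm $b$ that is best under $\gamma$ on at least $L/K$ of those visits. Pull $b$ on later visits to the cell in this epoch. These rounds are *committed* to $b$.
4. As soon as $L$ of this epoch's committed rounds in one cell are inferior under some plausible parameter, call that parameter $\theta_k$ and end the epoch.

If step 3 finds no plausible parameter, or if epoch $N$ ends, pull arm 1 from then on.

While the true parameter is plausible, each epoch costs $O(\log t)$. The difficulty is to bound the number of epochs independently of $t$. The test on committed rounds replays the weak rule on recorded data, and fills in missing rewards from the parameter being tested. If many epochs ended, their records could be assembled into a run on which the weak rule makes too many inferior pulls.

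## 4. Case 2: i.i.d. side observations

### 4.1. The three exponents

**Theorem 4.1.** *Assume R1.*

1. *If $R_{\rm iid}(m)<m/2$ for some $m$, then $R_{\rm iid}(t)=O(\sqrt{t\log t})$.*
2. *If $R_{\rm iid}(n^2)<n/20$ for some $n$, then $R_{\rm iid}(t)=O(\log^3t)$.*

*Hence $R_{\rm iid}$ is $O(\log^3t)$, square-root, or linear.*

Examples 3 and 4 show that this classification differs from the previous one.

### 4.2. Scheme achieving the polylogarithmic rate

We write $e(x)$ for $M_e(x)$. The scheme runs in phases $\varepsilon=1/2,1/4,\dots$ until time $t$. A phase starts from a parameter $\pi$, arbitrary in the first phase, and uses *batches* of $s=\lceil C_1\varepsilon^{-1}\log t\rceil$ rounds. Progress is measured by counting distant pairs of candidates, following Dasgupta [5].

**Algorithm 2** (one phase).

1. Play $\pi$ for one batch. Let $V$ contain one parameter for each pattern of best arms on this batch that differs from $\pi$ with frequency at most $5\varepsilon$. Join two members by an edge if they differ with frequency at least $\varepsilon/4$.
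2. While edges remain, and at most $C_2\log t$ times, perform the following *stage*.
   - Let $w$ be the distribution on $V$ proportional to degree. Let $\beta(x)$ be the plurality vote of the arms $e(x)$ under $w$.
   - Play $\beta$ for one batch. Let $U$ consist of the members of $V$ that differ from $\beta$ with frequency at least $\varepsilon/50$.
   - Draw $e_1,\dots,e_n$ independently from $w(\cdot|U)$. For each $i$, run one batch that probes where $e_i\ne\beta$ and plays $\beta$ elsewhere.
   - Play $\beta$ for one more batch. Delete members of $V$ by the test in Appendix C.
3. Take any remaining member as the next $\pi$.

If a step cannot be carried out, pull arm 1 from then on.

Suppose the weak rule is shown the $n$ regions $\{e_i\ne\beta\}$. If it often departs from $\beta$, then many candidates disagree with it and can be deleted. Otherwise it handles most regions without exploring them. By symmetry it can do the same for the region of a fresh candidate. Thus probing $n$ regions disposes of a constant fraction of all candidates.

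## 5. Gaussian families

In this section the rewards are $\mathcal N(\mu_\theta(x,a),1)$ with means in $[0,1]$. We assume a uniform gap: the best mean always exceeds the others by at least $\Delta>0$.

**Definition 5.1** (*Silent ladders and stars*). An $\varepsilon$-*ladder* of length $n$ consists of $\theta_0,\dots,\theta_n$ and $x_1,\dots,x_n$ such that, with $b_i=M_{\theta_0}(x_i)$,

- (L1) $M_{\theta_i}(x_i)\ne b_i$ and $|\mu_{\theta_i}(x_i,b_i)-\mu_{\theta_0}(x_i,b_i)|\le\varepsilon$ for $1\le i\le n$;
- (L2) $|\mu_{\theta_j}(x_i,a)-\mu_{\theta_0}(x_i,a)|\le\varepsilon$ for all $a$ and all $i<j$.

It is an $\varepsilon$-*star* if (L2) holds for all $i\ne j$. The family *has silent ladders* (*stars*) if these exist for every $n$ and every $\varepsilon>0$.

These are the eluder and star patterns of [8,16], combined with the requirement from [1] that the best arm give no warning.

**Theorem 5.1.** *Consider a Gaussian family as above.*

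1. *$R$ is linear if and only if some $\mathcal H_a$ has infinite Littlestone dimension. Otherwise $R$ is square-root if the family has silent ladders, and $O(\log t)$ if it does not.*
2. *$R$ is bounded if and only if there are finitely many distinct maps $M_\theta$ and, for some $\varepsilon>0$, no $\varepsilon$-ladder of length one.*
3. *Suppose the class of mean functions has finite pseudo-dimension. Then $R_{\rm iid}$ is square-root if the family has silent stars, and $O(\log^3t)$ if it does not.*

Neither end of the square-root range can be improved.

**Proposition 5.1.** *In Example 2, both $R$ and $R_{\rm iid}$ have order $\sqrt t$. There is also a two-armed Gaussian family with a uniform gap for which both have order $\sqrt{t\log t}$.*

Appendices D and E contain the proofs.

## 6. A note on uniformly good rules

Table 1 collects the minimax results.

**Table 1.** The possible rates under R1.

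| Condition, in the model considered | Arbitrary | I.i.d. |
|---|---|---|
| Below $n/20$ at some horizon $n^2$ | $O(\log t)$; under R2, bounded or of order $\log t$ | $O(\log^3t)$ |
| Otherwise, below $m/2$ at some horizon $m$ | square-root | square-root |
| Neither | linear | linear |

They also constrain bounds whose constants depend on $\theta$, as in [11,18]. For a rule that does not know the horizon, let $r_\theta(t)$ be the supremum of $\mathsf E_\theta T_{\inf}(t)$ over the processes of the chosen model.

**Corollary 6.1.** *Assume R1, and suppose some rule has $r_\theta(t)=o(\sqrt t)$ for every $\theta$. Let $\omega(t)\uparrow\infty$. Then there is a rule for which, for every $\theta$, $r_\theta(t)=O(\omega(t)\log t)$ in the arbitrary model, or $r_\theta(t)=O(\omega(t)\log^3t)$ in the i.i.d. model. In particular, a uniformly good rule exists.*

**Proof.** The sets $\Theta_k=\{\theta:r_\theta(t)\le\sqrt t/21\text{ for all }t\ge k\}$ increase to $\Theta$. By Theorem 3.1 or 4.1, the subfamily $\Theta_k$ admits the bound $C_k\log^pt$ for $t\ge2$, with $p=1$ or $3$. Use consecutive periods of length $T_j=2^{2^j}$. In period $j$, run the rule for $\Theta_{k(j)}$, where $k(j)\to\infty$ so slowly that eventually $C_{k(j)}\le\omega(T_{j-1})$. Each $\theta$ lies in $\Theta_{k(j)}$ for all large $j$. Summing the resulting geometric series proves the claim. □

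## 7. Conclusions

The division into bounded and logarithmic problems found in [18,19] extends to a short complete list for general families satisfying R1 and R2. For infinite families, randomness of the side observations can change the exponent. For the Gaussian families of Theorem 5.1(3), this happens exactly when the Littlestone dimension is infinite, or when there are silent ladders but no silent stars.

Our constants are very large, and the schemes are not computationally efficient. We have not classified the i.i.d. rates below $\log^3t$. Nor have we classified the intermediate model of non-i.i.d. processes that ignore past rewards.

## Appendix A. Preliminaries

A *history* $h$ is a finite sequence of triples (side observation, arm, reward). We describe a rule by its conditional probabilities $\rho(a|h,x)$. Let $\mathrm{err}_\theta(h)$ be the number of pulls in $h$ that are inferior under $\theta$. The *risk* of a rule is its worst-case expected inferior sampling time.

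**Lemma A.1.** *Assume R1. In either model, if the minimax value at horizon $m$ is below $r$, then some rule $\rho$ with risk below $r$ sees the rewards only through a finite partition $\mathcal Y$ of $\mathbb R$.*

**Proof.** Take a finite $\delta$-net of $\mathcal P$ and let $Q$ be its average. The members of the net have bounded densities with respect to $Q$. Choose $\mathcal Y$ so that each density varies by at most $\delta$ on each part.

Take a rule with risk below $r$. In place of the reward $Y$, feed it a draw $Y'$ from $Q$ conditioned on the part containing $Y$ (any value if that part is $Q$-null). For each $P\in\mathcal P$, the distribution of $Y'$ is within $3\delta$ of $P$. An arbitrary process can generate $Y$ from $Y'$ by private randomization. A coupling therefore shows that the risk rises by at most $3m^2\delta$. □

Histories given to such a $\rho$ contain reward symbols from $\mathcal Y$.

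**Lemma A.2.** *Assume R1. If $R(m)<m/2$, then every $\mathcal H_a$ has finite Littlestone dimension. If $R_{\rm iid}(m)<m/2$, then every $\mathcal H_a$ has finite VC dimension.*

**Proof.** Take $\rho$ from Lemma A.1. Suppose $\mathcal H_a$ shatters a tree of depth $mN$. Choose a uniformly random path $\sigma$ and a parameter realizing it. Independently choose $d_\tau$ uniformly from $\{(\tau-1)N+1,\dots,\tau N\}$, and let $X_\tau$ be the $d_\tau$-th node of the path.

Condition on $d_1,\dots,d_{\tau-1}$, and let $Z$ record the earlier arms and reward symbols. Then
$$\sum_d I(\sigma_d;Z\mid\sigma_1,\dots,\sigma_{d-1})\le m\log(K|\mathcal Y|).$$
The player's information in round $\tau$ is a function of $d_\tau$, $Z$ and $\sigma_1,\dots,\sigma_{d_\tau-1}$. By Pinsker's inequality, $1\{\phi_\tau=a\}\ne\sigma_{d_\tau}$ with probability at least $1/2-O(N^{-1/2})$. Such a pull is inferior. For large $N$ this contradicts the bound on the risk.

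In the i.i.d. model, use a shattered set of $N$ points, a uniform labelling $\sigma$, and uniform $G$. The same argument applies with $\sum_dI(\sigma_d;Z)$. □

## Appendix B. Proof of Theorem 3.1

### B.1. Analysis of Algorithm 1

Suppose every $\mathcal H_a$ has Littlestone dimension at most $d$. We use two consequences.

- There is $n_0$ for which no $a$, $\theta_i$ and $x_k$ ($1\le i,k\le n_0$) satisfy $M_{\theta_i}(x_k)=a\iff i<k$. Binary search on such a *threshold pattern* would give a deep shattered tree.
- For each $a$ there are at most $(t+1)^d$ *experts*, each mapping $x_1,\dots,x_\tau$ to a bit, with the following property [3]. For every $x_1,\dots,x_t$ and every $\theta$, some expert outputs $1\{M_\theta(x_\tau)=a\}$ at all $\tau\le t$.

Call a set of $\ell$ rounds *admissible* if two conditions hold. First, it has the form
$$\{\tau\in I:\ M_{\eta_r}(X_\tau)=a_r\ \text{ for }r=0,\dots,N\}$$
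for an interval $I$, parameters $\eta_r$ and arms $a_r$. Second, its rounds are all probes, or are all committed to one arm.

We apply a *probe test* to sets of the first kind and an *arm test* to sets of the second kind. A parameter is *plausible* if it passes on every admissible set completed so far. The tests will have three properties.

**(T1)** Suppose $\ell$ rounds of the appropriate kind are selected, each selection being decided before that round's pull. The probability that the selection is completed and the true parameter fails is at most $t^Ce^{-c\ell}$.

**(T2)** Two parameters with constant but different best arms on a set cannot both pass the probe test on it.

**(T3)** For some $N_1$ independent of $t$ and $\ell$, there is no *passing ladder* of length $N_1$. This means sets $D_1,\dots,D_{N_1}$ of $\ell$ rounds each, in time order and all committed to one arm $b$, together with parameters $\theta_j$ such that:

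- $\theta_j$ passes the arm test on $D_1,\dots,D_j$;
- $b$ is best under $\theta_j$ throughout $D_i$ for $i<j$;
- $b$ is inferior under $\theta_j$ throughout $D_j$.

When checking (T1), we may complete an unfinished selection with fictitious rounds after time $t$.

We also use an *observer* version of Algorithm 1. It always pulls a uniformly random arm and applies the probe test to every set of the displayed form. In committed rounds it only *names* $b$, and in other rounds it names arm 1. Its errors are the rounds in which it names an inferior arm.

**Lemma B.1.** *Given (T1)–(T3), Algorithm 1 has risk $O(\log t)$ for suitable $N$ and $\ell$. Given (T1) and (T2) for the probe test, the observer makes $O(\log t)$ expected errors, and $R(t)=O(\sqrt{t\log t})$.*

**Proof.** *Argument 1: for a large constant $N$, epoch $N$ never ends.* Suppose it does. Let $c_k$ be the cell that ended epoch $k$, and let $\gamma_k,b_k$ be the choices made for it in step 3.

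Sort the probe rounds of $c_k$ on which $M_{\gamma_k}=b_k$ according to the best arms of $\theta_1,\dots,\theta_N$. Some class has at least $\ell$ rounds. Let $S_k$ consist of its first $\ell$ rounds. In the same way, extract $D_k$ from the $L$ committed rounds that ended the epoch.

The best arms of $\theta_1,\dots,\theta_{k-1}$ determine the cell, so $S_k$ and $D_k$ are admissible. Every $\theta_j$ has a constant best arm on each of them. For $j\ge k$, both $\theta_j$ and $\gamma_k$ pass on $S_k$. By (T2), $M_{\theta_j}=b_k$ on $S_k$.

Colour each pair $i<k$ by
$$\bigl(b_i,\ \ M_{\theta_i}\text{ on }c_k,\ \ M_{\theta_k}\text{ on }D_i\bigr).$$
For large $N$, Ramsey's theorem gives $\max(n_0,N_1,2)+1$ indices whose pairs all have one colour $(b,a,a')$. Discard the last index, so that all remaining $b_i$ equal $b$. (A similar use of Ramsey's theorem appears in [13].)

- If $a\ne b$, choose $x_k$ from $S_k$. Then $M_{\theta_i}(x_k)=a$ exactly when $i<k$, which is a threshold pattern.
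- If $a=b\ne a'$, choose $x_k$ from $D_k$. Then $M_{\theta_i}(x_k)=b$ exactly when $i<k$, again a threshold pattern.
- If $a=a'=b$, the sets $D_k$ form a passing ladder, contrary to (T3). For the observer, the first two parameters already contradict (T2) on the first of these sets.

*Argument 2: the true parameter stays plausible.* Every admissible set is obtained by fixing a starting time, a kind of round and $N+1$ experts, and selecting the first $\ell$ rounds of that kind on which all these experts output 1. There are $t^{O(1)}$ such selection rules. By (T1), if $\ell$ is a sufficiently large multiple of $\log t$, the true parameter stays plausible with probability at least $1-1/t$.

On this event, each cell contributes at most $2L$ errors in each epoch. The expected total is at most $2LNK^N+1=O(\log t)$.

*Argument 3: from the observer to a rule.* We use random sampling as in [9]. After seeing $X_\tau$, hand the round to the observer with probability $p$. Otherwise pull the arm that it would name, and do not update it.

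The observer faces an arbitrary process of length at most $t$. The coin is independent of whether the name is wrong, so the expected number of wrong names over all rounds is $O(p^{-1}\log t)$. The rounds handed over cost at most $pt$ in expectation. Take $p=\sqrt{(\log t)/t}$. □

### B.2. Proof of part 1

Lemma A.2 gives finite Littlestone dimension. Take $\rho$ from Lemma A.1, with risk at most $m/2-g$ for some $g>0$. Define $V_\theta(h)=\mathrm{err}_\theta(h)$ for histories of length $m$. For shorter histories, put
$$V_\theta(h)=\sup_x\sum_a\rho(a|h,x)\sum_{y\in\mathcal Y}F_\theta(y|x,a)\,V_\theta(h,(x,a,y)).$$
Then $\mathrm{err}_\theta(h)\le V_\theta(h)\le m$, and $V_\theta(\emptyset)$ is at most the risk of $\rho$. When $\rho$ is continued from any history under $\theta$, against any process, $V_\theta$ is a supermartingale.

For a history with entries $(x_s,a_s,y_s)$ and prefixes $h_s$, let
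$$\Lambda(h)=\prod_sK\rho(a_s|h_{s-1},x_s).$$
Take $\ell$ divisible by $m$, and cut a set of probe rounds into consecutive histories of length $m$. The parameter $\theta$ passes if the sum over these histories of
$$W_\theta(h)=\Lambda(h)\bigl(\mathrm{err}_\theta(h)-m/2\bigr)\tag{B.1}$$
is negative.

Under $\theta$ and uniform pulls, $\Lambda(h_s)(V_\theta(h_s)-m/2)$ is a supermartingale. Each term (B.1) thus has conditional mean at most $-g$, and it is bounded by $mK^m$. Azuma's inequality gives (T1).

If $\theta$ and $\theta'$ have different best arms throughout $h$, then $\mathrm{err}_\theta(h)+\mathrm{err}_{\theta'}(h)\ge m$. So $W_\theta(h)+W_{\theta'}(h)\ge0$, which gives (T2). Lemma B.1 proves part 1. □

### B.3. Proof of part 2

Now let $m=n^2$, and take $\rho$ with $V_\theta(\emptyset)\le n/20$ for all $\theta$. The probe test of B.2 is available. It remains to construct an arm test.

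Cut a set $D$ of $\ell$ rounds committed to $b$ into consecutive *packets* of $n$ rounds. To *replay* a packet $z$ from a history $h$ under $\theta$, continue $\rho$ from $h$ on the side observations of $z$. When $\rho$ requests $b$, give it the recorded reward. When it requests $a\ne b$, draw a fresh reward from $F_\theta(\cdot|x,a)$. Let $\bar V_\theta(h,z)$ be the expected value of $V_\theta$ at the end of the replay.

The parameter $\theta$ passes on $D$ if
$$\frac n\ell\sum_{z\subset D}\bar V_\theta(h,z)\le V_\theta(h)+\frac1{80}\tag{B.2}$$
for every history $h$ of length at most $m-n$ whose side observations all occurred before $D$ began.

*Proof of (T1).* There are at most $m(tK|\mathcal Y|)^m$ such histories, and they are determined when $D$ begins. Under the true $\theta$, a replay is a continuation of $\rho$ against an arbitrary process, with the unused recorded rewards acting as private randomization. Hence $\bar V_\theta(h,z)\in[0,m]$ has conditional mean at most $V_\theta(h)$, given the past before $z$. Apply Azuma's inequality and a union bound.

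*Proof of (T3).* Let $N_1=4n(K|\mathcal Y|)^m$, and suppose that a passing ladder exists. Regard all its data as fixed. Draw $J$ uniformly from $\{1,\dots,N_1\}$. Independently draw packet numbers $u_1,\dots,u_n$ uniformly from $\{1,\dots,\ell/n\}$. Starting from $h_0=\emptyset$ and $i_0=0$, do the following for $r=1,\dots,n$.

- (a) If $V_{\theta_J}(h_{r-1})>n/4$, stop.
- (b) Let $i_r$ be the least $i>i_{r-1}$ with $V_{\theta_i}(h_{r-1})\le n/4$. Since $J$ qualifies, $i_r\le J$. If $i_r=J$, stop.
- (c) Obtain $h_r$ by replaying packet $u_r$ of $D_{i_r}$ from $h_{r-1}$ under $\theta_J$.

Let $\nu$ be the number of replays. Each has $i_r<J$, and $h_{r-1}$ uses only earlier sets. So (B.2) applies to $\theta_J$ at every replay, and
$$\mathsf E\,V_{\theta_J}(h_\nu)\le\frac n{20}+\frac n{80}=\frac n{16}.\tag{B.3}$$
By Markov's inequality, we stop at (a) with probability at most $1/4$.

Given $u_1,\dots,u_n$, the index $i_r$ is determined by the arms and reward symbols in $h_{r-1}$. Indeed, these determine the earlier indices and side observations recursively. Stopping at (b) therefore requires $J$ to lie in a set of at most $n(K|\mathcal Y|)^m$ indices that depends only on $u_1,\dots,u_n$. This has probability at most $1/4$. It follows that $\mathsf E\nu\ge n/2$.

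Condition on $J$ and on everything before a replay. Let $q$ be the probability that this replay requests only $b$. No reward is simulated on that event, so $q$ would be the same for a replay under $\theta_{i_r}$. Under $\theta_{i_r}$ all $n$ of these pulls are inferior. Applying (B.2) to $\theta_{i_r}$ gives $nq\le n/4+1/80$, so $q\le1/2$.

Under $\theta_J$, arm $b$ is best throughout $D_{i_r}$. Each replay therefore adds an inferior pull under $\theta_J$ with conditional probability at least $1/2$. Hence
$$\mathsf E\,V_{\theta_J}(h_\nu)\ge\mathsf E\,\mathrm{err}_{\theta_J}(h_\nu)\ge\frac{\mathsf E\nu}2\ge\frac n4,$$
which contradicts (B.3). Lemma B.1 proves part 2. □

### B.4. Proof of part 3

Suppose two experiments differ only in that certain rewards are drawn from different members of $\mathcal P$. If at most $k$ such rewards are drawn on an event $A$, then
$$\mathsf P(A)^2\le B^k\,\mathsf P'(A).\tag{B.4}$$
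This follows from the Cauchy–Schwarz inequality. By R2, the squared likelihood ratio, divided by $B$ for each such draw, is a supermartingale.

*Argument 1: there are finitely many maps $M_\theta$.* Suppose not, and start from an infinite set of parameters with distinct maps. Choose $x_1$ at which their best arms do not all agree. By R1, an infinite subset shares a best arm $b_1$ at $x_1$ and has reward distributions there within $\delta$ of one another. Choose $\theta_1$ with a different best arm at $x_1$. Repeat inside the subset to obtain $x_i,b_i,\theta_i$ for $i\le n$, and take $\theta_0$ from the final subset.

Let $k=\lfloor\log t/(2\log B)\rfloor$ and $n=\lfloor t/k\rfloor$. Present $x_1,\dots,x_n$ in order, each $k$ times. Consider a rule with risk $r\le k$, and let $A_i$ be the event that it departs from $b_i$ in block $i$. Some $i$ has $\mathsf P_{\theta_0}(A_i)\le r/n$.

Coupling the earlier blocks and applying (B.4) to block $i$ gives
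$$\mathsf P_{\theta_i}(A_i)\le(B^kr/n)^{1/2}+t\delta,$$
which is $o(1)$ for $\delta=t^{-2}$. Thus $R(t)\ge(1-o(1))k$, contrary to the hypothesis.

Call two side observations equivalent if every $M_\theta$ takes the same value on them. There are now finitely many equivalence classes.

*Argument 2: an arm can be checked using only its own rewards.* We find $m$ and $p_0<p_1$ with the following property.

**(S)** From $m$ pulls of arm $b$ within one class, one can compute a score in $\{0,1\}$. Its conditional mean is at least $p_1$ if $b$ is best on the class, and at most $p_0$ otherwise.

For infinitely many $m$ there is a rule with risk at most $k/2$, where $k=\lfloor\log m/(4\log B)\rfloor$. Replay it on the $m$ rounds, drawing the rewards of other arms from a fixed $Q\in\mathcal P$. Score 1 if it requests other arms at most $k$ times.

If those rewards had their true distributions, the score would be 1 with probability at least $1/2$ when $b$ is best, and at most $k/m$ otherwise. Applying (B.4) in both directions, we may take $p_1=m^{-1/4}/4$ and $p_0=\sqrt k\,m^{-3/8}$. For large $m$, $p_0<p_1$.

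*Argument 3: finitely many classes and (S) give bounded risk.* Within each class, try the arms cyclically. Keep the current arm until it has at least $k_0$ scores in the current trial and their average is below $(p_0+p_1)/2$.

By Azuma's inequality, for large $k_0$ a trial of the best arm ever ends with probability at most $1/2$. By the same inequality, a trial of an inferior arm has bounded expected length. Each class therefore contributes a bounded expected number of inferior pulls. □

## Appendix C. Proof of Theorem 4.1

By Lemma A.2, the sets $\{x:e(x)\ne e'(x)\}$ form a VC class. By Sauer's lemma, there are $t^{O(1)}$ patterns of best arms on any $t$ points.

We use the standard relative deviation bound [4, Section 5.1]. Let $\hat G$ be the empirical distribution of $s\le t$ samples. For a VC class, or a class of $t^{O(1)}$ sets, with probability at least $1-t^{-3}$ every set $A$ in the class satisfies
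$$G(A)\le2\hat G(A)+\frac{C\log t}s,\qquad\hat G(A)\le2G(A)+\frac{C\log t}s.\tag{C.1}$$

### C.1. Proof of part 1

Take $\rho$ from Lemma A.1, with i.i.d. risk at most $m/2-g$. Probe for $s=\lceil\sqrt{t\log t}\rceil$ rounds, and condition on their side observations.

If $e$ and $e'$ disagree on at least $\ell$ of these rounds, let $S(e,e')$ be the first $\ell$ such rounds. The score of $e$ on this set is the average of $W_e(h)$ from (B.1) over all ordered $m$-tuples $h$ of distinct rounds in the set. As in B.2, the scores of $e$ and $e'$ on $S(e,e')$ have a nonnegative sum.

Sampling $m$ rounds with and without replacement differs by at most $m^2/\ell$ in total variation. So the true $\theta$ has expected score at most $-g+m^3/\ell$. Changing one arm and reward changes the score by $O(1/\ell)$. Take $\ell$ to be a large multiple of $\log t$. By McDiarmid's inequality and a union bound, $\theta$ has a negative score on every $S(\theta,e')$ with probability at least $1-1/t$.

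Choose any $e$ that has a negative score on every $S(e,e')$, and play it from then on. On the event above, such an $e$ exists and disagrees with $\theta$ on fewer than $\ell$ probes. By (C.1), $G(e\ne\theta)=O(s^{-1}\log t)$. The risk is at most $s+O(ts^{-1}\log t)$. □

### C.2. Analysis of Algorithm 2

Let $\theta$ be the true parameter, and write $\mathrm{dist}(f,f')=G(f\ne f')$. Fix a small $\delta\le1/400$. Take $C_1$ so large that the additive term in (C.1) is at most $\delta\varepsilon$. We work on the event that (C.1) holds in every completed batch.

Suppose a phase starts with $\mathrm{dist}(\pi,\theta)\le2\varepsilon$, which is trivially true of the first phase. Then (C.1) gives the following.

- The pattern of $\theta$ is represented by some $e^*\in V$, and $\mathrm{dist}(e^*,\theta)\le\delta\varepsilon$.
- Every $e\in V$ has $\mathrm{dist}(e,\theta)\le13\varepsilon$.
- The endpoints of an edge are at distance at least $\varepsilon/10$.
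- A member not adjacent to $e^*$ is within $\varepsilon$ of $\theta$.

So the phase succeeds if $e^*$ survives and all edges disappear.

An arm other than $\beta(x)$ receives $w$-weight at most $1/2$ at $x$. Hence $\mathrm{dist}(\beta,\theta)\le26\varepsilon$, and each batch costs $O(s\varepsilon)=O(\log t)$ in expectation.

Every edge has an endpoint at distance at least $\varepsilon/20$ from $\beta$. This endpoint lies in $U$, so $w(U)\ge1/2$. Conversely, each $e\in U$ has $\mathrm{dist}(e,\beta)\ge\varepsilon/200$. Writing $G_e=G(\cdot\mid e\ne\beta)$, we obtain
$$G_e(e^*\ne\theta)\le200\delta\qquad(e\in U).\tag{C.2}$$

The $i$-th probing batch contains at least $(C_1/800)\log t$ samples from $G_{e_i}$ with uniform pulls. For each $e\in U$, the last batch contains at least as many samples from $G_e$ with arm $\beta$. Given $U$ and $e_1,\dots,e_n$, these $n+1$ batches are independent.

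**Lemma C.1.** *Suppose that, outside an event of probability $O(t^{-3})$, each stage retains $e^*$ and deletes at least a set that is determined before the probing batches. Suppose the expected $w$-weight of this set, over the draw of $e_1,\dots,e_n$, is at least a constant $\kappa>0$. Then Algorithm 2 has risk $O(\log^3t)$.*

**Proof.** Deleting weight $\omega$ removes at least a fraction $\omega$ of the edges. So the expected number of edges, counted as zero after an exceptional event, shrinks by a factor $1-\kappa$ in each stage. There are $t^{O(1)}$ edges initially. For large $C_2$, the probability that any remain after $C_2\log t$ unexceptional stages is at most $t^{-3}$.

All failures together contribute $O(1)$ to the risk. There are $O(\log t)$ phases, each with $O(\log t)$ batches of expected cost $O(\log t)$. □

### C.3. Proof of part 2

Let $m=n^2$, and let $\rho$ have i.i.d. risk $r<n/20$. Choose $\delta$ so that $r+200\delta m\le n/20$.

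For $\mathbf e=(e_1,\dots,e_n)\in U^n$, consider the following experiment under $\theta$. In each of $m$ rounds, draw a uniform tag $i\in\{1,\dots,n\}$, draw $x$ from $G_{e_i}$, and let $\rho$ play without seeing the tag. This is an i.i.d. process.

A *departure* is a pull different from $\beta(x)$. Let $\Gamma$ be the total number of departures. Let $Z_i$ count the rounds tagged $i$ that precede the first departure with that tag, or all rounds tagged $i$ if there is no such departure. Define
$$\mathrm{loss}(e;\mathbf e)=\mathsf E\,\mathrm{err}_e,\qquad Q(\mathbf e)=\mathsf E Z_n\le n.$$

By (C.2), $\mathrm{loss}(e^*;\mathbf e)\le n/20$ for every $\mathbf e$. If $e_n=e^*$, each round counted by $Z_n$ is inferior under $e^*$, so also $Q(\mathbf e)\le n/20$.

*The test.* Estimate $\mathrm{loss}(e;\mathbf e)$ for each $e\in V$, and $Q(e_1,\dots,e_{n-1},e)$ for each $e\in U$. Delete $e$ if either estimate exceeds $n/19$.

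To form an estimate, draw the tags and build a history $h$ from unused samples of the corresponding probing batches. Then $\Lambda(h)\,\mathrm{err}_e(h)$ is unbiased for the loss.

For $Q$, take the rounds tagged $n$ instead from the samples of $G_e$ in the last batch. Give such a round the weight $\rho(\beta(x_j)|h_{j-1},x_j)$, and give every other round the weight $K\rho(a_j|h_{j-1},x_j)$. Sum, over the rounds $j$ tagged $n$, the product of the first $j$ weights. This is unbiased for $Q$, and it needs no probing of $G_e$.

Both estimates lie in $[0,mK^m]$. Disjoint samples provide a number of independent copies proportional to $C_1\log t$. For large $C_1$, Hoeffding's inequality makes all the averages accurate to within $n/400$, with probability $1-O(t^{-3})$. Then $e^*$ survives, and every $e$ for which either quantity is at least $n/18$ is deleted.

*Progress.* Expectations now include the draw of $\mathbf e$.

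Suppose first that $\mathsf E\Gamma>n/8$. Each departure disagrees with candidates of total weight at least $1/2$. So $\mathsf E\sum_ew(e)\,\mathrm{loss}(e;\mathbf e)>n/16$. Losses are at most $n^2$, so the expected weight of the candidates with loss at least $n/18$ is at least $1/(144n)$.

Suppose instead that $\mathsf E\Gamma\le n/8$. The number $N_i$ of rounds tagged $i$ satisfies $\mathsf EN_i^2\le2n^2$. Also $Z_i=N_i$ unless tag $i$ has a departure. The Cauchy–Schwarz inequality gives
$$\sum_i\mathsf EZ_i\ge n^2-(2n^3\,\mathsf E\Gamma)^{1/2}\ge n^2/2.\tag{C.3}$$
The $e_i$ are exchangeable, so $\mathsf EQ(\mathbf e)\ge n/2$. Since $Q\le n$, we have $Q(\mathbf e)\ge n/4$ with probability at least $1/3$. As $w(U)\ge1/2$, the expected weight of the $e\in U$ with $Q(e_1,\dots,e_{n-1},e)\ge n/4$ is at least $1/6$.

Lemma C.1 applies with $\kappa=1/(144n)$. □

## Appendix D. Proof of Theorem 5.1

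### D.1. Lower bounds

If some $\mathcal H_a$ has infinite Littlestone dimension, then $R$ is linear by Lemma A.2.

Given an $\varepsilon$-ladder of length $n$, present $x_1,\dots,x_n$ in order, each $n$ times. For a rule with risk $r$, some block $i$ contains a departure from $b_i$ with probability at most $r/n$ under $\theta_0$. Up to the first departure in that block, the observations under $\theta_0$ and $\theta_i$ can be coupled with failure probability at most $n^2\varepsilon$. Hence $r\ge n(1-r/n-n^2\varepsilon)$. Silent ladders therefore give $R(n^2)\ge n/2$ for all $n$.

Given an $\varepsilon$-star, draw $n^2$ uniform tags $i$ and present the corresponding $x_i$. Define $Z_i$ as in C.3, with $b_i$ in place of $\beta$. If the risk is at most $n/8$, then (C.3) gives $\mathsf E_{\theta_0}Z_i\ge n/2$ for some $i$. By coupling, $\mathsf E_{\theta_i}Z_i\ge n/2-n^4\varepsilon$. These pulls are inferior under $\theta_i$, which is a contradiction for small $\varepsilon$. Silent stars therefore give $R_{\rm iid}(n^2)\ge n/8$.

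### D.2. Proof of parts 1 and 2

Assume that the Littlestone dimensions are finite.

*The probe test.* Find the arm that produced the most positive rewards on the set, breaking ties by index. A parameter fails if its best arm is constant on the set and differs from this arm. Property (T2) is immediate.

When $a$ is best and $a'\ne a$, the variable $(1\{\phi=a\}-1\{\phi=a'\})1\{Y>0\}$ has conditional mean at least $c\Delta/K$. Azuma's inequality gives (T1). By Lemma B.1, $R(t)=O(\sqrt{t\log t})$.

*The arm test.* Suppose there is no $\varepsilon$-ladder of length $n$, where $\varepsilon\le1$. Put $\sigma=16/\varepsilon$, $H=\exp(2\sigma^4)$, and
$$f(y)=\exp\Bigl(\frac{y^2}2-\frac{y^2}{2\sigma^2}\Bigr)1\{|y|\le2\sigma^2\}\le H.$$
Weights of this kind are used for Gaussian postselection in [6]. Let $\bar u$ be $u$ rounded to a multiple of $1/\sigma$. Define $\psi(u,y)=-f(y)$ if $|y/\sigma^2-\bar u|\le3/\sigma$, and $\psi(u,y)=f(y)$ otherwise. Then
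$$\psi(u,y)+\psi(u',y)\ge0\quad\text{whenever }|u-u'|>\varepsilon/2.\tag{D.1}$$

On $|y|\le2\sigma^2$, the product of $f$ and the $\mathcal N(u,1)$ density equals $\sigma e^{u^2(\sigma^2-1)/2}$ times the $\mathcal N(u\sigma^2,\sigma^2)$ density. The latter gives mass at least $3/4$ to $|y-u\sigma^2|\le2\sigma$, where $\psi$ is negative. So $\mathsf E\psi(u,Y)\le-\sigma/2\le-2$ for $Y\sim\mathcal N(u,1)$.

Let $\theta$ pass on a set $D$ committed to $b$ if
$$\sum_{\tau\in D}\psi(\mu_\theta(X_\tau,b),Y_\tau)\le-\ell.$$
By Azuma's inequality, the true parameter fails with probability at most $e^{-c\ell}$. By (D.1), any two passing parameters have means at arm $b$ within $\varepsilon/2$ of each other on at least $\ell/H$ rounds.

To prove (T3), consider a long passing ladder with first index $i$. By averaging, there is a side observation $x$ in $D_i$ at which $\theta_i$ is this close to a fraction at least $1/H$ of the later parameters. Among these, keep a largest subset whose mean vectors at $x$ lie in one cube of side $\varepsilon/2$. A constant fraction of the later indices survives.

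Do this $n$ times, always starting from the first surviving index, and take a final survivor as $\theta_0$. The result is an $\varepsilon$-ladder of length $n$, which is impossible. Thus (T3) holds and $R(t)=O(\log t)$. Together with D.1, this proves part 1.

*Boundedness.* Suppose there are finitely many maps and no $\varepsilon$-ladder of length one. Use the arm test with a large constant $\ell$ on pulls of $b$ within one class. Score 1 if some parameter whose best arm on the class is $b$ passes.

If $b$ is best and the true parameter passes, the score is 1. If $b$ is inferior and the true parameter passes, a score of 1 would produce an $\varepsilon$-ladder of length one. So (S) holds, and $R$ is bounded by Argument 3 of B.4.

Conversely, if $R$ is bounded, B.4 gives finitely many maps and (S). Repeating the point $x_1$ of an $\varepsilon$-ladder under $\theta_0$ and under $\theta_1$ shows that $p_1-p_0\le m\varepsilon$. So no such ladder exists for small $\varepsilon$. □

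### D.3. Proof of part 3

Round the means to a grid of mesh $\gamma<\Delta/2$. The rounded means determine the best arm. By finite pseudo-dimension, they have polynomially many patterns, and the sets on which two parameters have different rounded means form a VC class. Each $\mathcal H_a$ is also a VC class.

Probe for $\lceil\sqrt m\rceil$ rounds, and then play an $e$ that maximizes $\sum_\tau1\{\phi_\tau=e(X_\tau),\,Y_\tau>0\}$. The uniform law of large numbers and the gap give $R_{\rm iid}(m)=o(m)$. With Theorem 4.1(1) and D.1, this settles the case of silent stars.

Suppose now that there is no $\varepsilon_0$-star of length $n$. Run Algorithm 2 with patterns of rounded means in place of patterns of best arms. All of C.2 remains valid, and (C.2) now holds for the event that the rounded means differ. For $e\in V$ and $e'\in U$, put
$$A(e,e')=\mathsf E_{x\sim G_{e'}}\frac1K\sum_a(\mu_e-\mu_\theta)^2(x,a),\qquad A'(e')=\mathsf E_{x\sim G_{e'}}(\mu_{e'}-\mu_\theta)^2(x,\beta(x)).$$
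Fix a small $\zeta>0$, and choose $\gamma$ and $\delta$ so that $\gamma^2+200\delta\le\zeta$. Then $A(e^*,e')\le\zeta$, and $A'(e^*)\le\zeta$ if $e^*\in U$.

Averages of $(Y-\mu_e)^2-1$ estimate $A(e,e_1)$ from the first probing batch and $A'(e)$ from the last batch. The summands are subexponential. For large $C_1$, all the estimates are accurate to within $\zeta$ with probability $1-O(t^{-3})$. Delete $e$ if an estimate exceeds $2\zeta$. This retains $e^*$ and removes every $e$ for which a true value exceeds $3\zeta$.

Suppose the expected weight of the latter set were below $\zeta$. Since $A,A'\le1$ and $w(U)\ge1/2$, we would have
$$\mathsf E\sum_ew(e)A(e,e_i)\le4\zeta,\qquad\mathsf EA(e_j,e_i)\le8\zeta\quad(j\ne i),\qquad\mathsf EA'(e_i)\le8\zeta.$$

Draw $x_i$ from $G_{e_i}$. If $\beta(x_i)\ne M_\theta(x_i)$, then candidates of total weight at least $1/2$ have the wrong best arm at $x_i$. Each of them has a mean that is wrong by at least $\Delta/2$. This event therefore has probability at most $32K\zeta/\Delta^2$.

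By Markov's inequality, $\theta,e_1,\dots,e_n$ and $x_1,\dots,x_n$ fail to form an $\varepsilon_0$-star with probability at most
$$\frac{32nK\zeta}{\Delta^2}+\frac{8n^2K\zeta}{\varepsilon_0^2}.$$
This is below 1 for small $\zeta$, a contradiction. Lemma C.1 applies with $\kappa=\zeta$. □

## Appendix E. Proof of Proposition 5.1

Example 2 has silent stars, which gives the lower bound. For the upper bound, treat each $x$ separately. While $x$ is idle, pull arm 1, and activate $x$ with probability $t^{-1/2}$ at each visit. While it is active, pull arm 2 until the sum of $Y-0.5$ since activation becomes negative.

For $x\ne\theta$, an activation has bounded expected length. For $x=\theta$, it lasts forever with a fixed positive probability. The risk is therefore $O(\sqrt t)$.

For the second family, the parameters are the points $v\in\mathbb F_q^3$, for all primes $q$, together with a null parameter $0$. The side observations are the affine planes $z$ of these spaces. The means are $(1/2,1)$ if $v\in z$ and $(1/2,0)$ otherwise. The null parameter lies in no plane.

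Consider predicting that $v\in z$ only when some plane is already known to contain $v$, and $z$ contains the intersection of all such planes. This makes at most three mistakes, so the Littlestone dimensions are finite [14]. By Theorem 5.1, $R(t)=O(\sqrt{t\log t})$.

For the lower bound, fix a large prime $q$. Let $k=\lfloor(\log q)/2\rfloor$ and $t=q^2k$, and let $G$ be uniform on the planes of $\mathbb F_q^3$. Suppose a rule has risk $r\le qk/8$.

Let $H_v$ count the pulls of arm 2 at planes containing $v$, and let $\Lambda_v$ be the likelihood ratio of $v$ against the null parameter. Put $W_v=\Lambda_v1\{H_v<k\}$. Since $\Lambda_v^2e^{-H_v}$ is a martingale under the null parameter, $\mathsf E_0W_v^2\le e^k$ at all times.

Write $\langle\cdot\rangle$ for the average over $v$, and let $g(z)=\langle W_v1\{v\in z\}\rangle$. Centred functions of nonproportional linear forms are orthogonal on $\mathbb F_q^3$. Bessel's inequality gives
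$$\sum_z\bigl(g(z)-\langle W\rangle/q\bigr)^2\le\langle W^2\rangle/q.$$
There are at least $q^3$ planes, and
$$g\le\langle W\rangle/q+1/q+q\bigl(g-\langle W\rangle/q\bigr)^2.$$
Evaluating $g$ just before each round and bounding these three terms in turn, we get
$$\bigl\langle\mathsf E_v\min(H_v(t),k)\bigr\rangle=\sum_{\tau\le t}\mathsf E_0\bigl[1\{\phi_\tau=2\}\,g(X_\tau)\bigr]\le\frac{r+k}q+\frac rq+\frac{te^k}{q^3}.$$
The right side is at most $(1/4+o(1))k$. So for some $v$, we have $H_v(t)<k$ with probability at least $3/4-o(1)$.

With probability $1-o(1)$, at least $0.9qk$ of the presented planes contain $v$. Hence $r\ge(3/4-o(1))(0.9qk-k)$, a contradiction. Thus $R_{\rm iid}(q^2k)\ge qk/8$. Bertrand's postulate and monotonicity give $R_{\rm iid}(t)\ge c\sqrt{t\log t}$ for all large $t$. □
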